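# How small can a lossless summary of a CMB map be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quadratic power spectrum estimator attains the Cramér–Rao bound at a fiducial model. We ask how many bits a summary of a Gaussian map needs in order to preserve the Shannon information, and hence the posterior, for every prior on band powers that are known to within a fixed factor. We prove the following.

(1) For any geometry and noise covariance in which the bands are resolved and not too numerous, an explicit two-pass quadratic method has a loss controlled by the Fisher matrix. With $p$ equal bands and $M\ge p^2$ modes, $O(p\ln M)$ bits lose only $O(p^2/M)$ nats.

(2) Every method, however nonlinear, must spend a fixed fraction of a bit on each significant *entry* of the Fisher matrix, provided that the bands contain enough modes.

(3) Consider a sky with unknown multipoles $\ell\le L$, white noise, and a signal-to-noise ratio per mode between fixed constants. Suppose the mask samples all separations and has structure on the angular scale $1/k$, with $k$ at most a small multiple of $L$. Then the shortest summary with a small fixed loss has of order $L(k+\ln L)$ bits.

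(4) In this setting, a mask with $k\propto L$ forces a fixed number of bits per mode. If $k=L^\gamma$ with $0<\gamma<1$, then for some prior every summary of $O(L\ln L)$ bits gives a joint posterior whose overlap with the true one tends to zero.

## I. INTRODUCTION

Power spectrum estimation replaces a cosmic microwave background (CMB) map of millions of pixels by a few thousand numbers. Tegmark [1] set the standard for this step: the compressed data should lead to the same conclusions as the map. He showed that a quadratic estimator, known in statistics from the work of Rao [2], attains the Cramér–Rao bound for any survey geometry. The same rule of one summary per parameter underlies MOPED and score compression [3,4].

Three things separate this result from the standard it was meant to meet.

1. The estimator is built from the true spectrum, which is unknown.
2. The Fisher matrix describes the likelihood only locally [5]. Cut-sky likelihoods written in terms of the estimates are approximations [6,7].
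3. The number of multipoles grows as the square root of the number of modes, so asymptotics with a fixed number of parameters do not apply.

A criterion that addresses all three is the mutual information between summary and parameters. It is widely used to train summaries [8,9], and maximizing it at a given summary size is a form of the information bottleneck problem [10].

For a *fixed* number $p$ of parameters, much is known. Efficient estimators are asymptotically sufficient [11], and about $\frac p2\log_2 n$ bits are necessary and sufficient to summarize $n$ samples [12,13]. Fisher and Efron showed that what the maximum-likelihood estimate misses lies, to leading order, in the second derivatives of the log-likelihood [14]. For growing $p$, the condition $p^2\ll n$ is familiar from normal approximation [15]. However, the failure of one approximation says nothing about whether some other short summary works.

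In this paper we bound the loss of the best summary of a given size from both sides, for growing $p$.

1. Theorem 1 gives a method that needs no fiducial spectrum beyond a constant factor. It applies to any geometry with resolved bands, under a mild limit on their number.
2. Theorem 2 is a converse for all methods, valid when the bands contain enough modes. Both theorems are governed by the number of significant entries of the Fisher matrix.
3. Theorem 3 evaluates this number for the cut sky at bounded signal-to-noise ratio. For a finely perforated mask it is comparable to the number of modes.

Section II defines loss. Sections III and IV prove the two general theorems, and Section V applies them to the sphere. Section VI discusses the consequences, and Section VII concludes. One probabilistic lemma is proved in the Appendix.

## II. HOW TO TELL WHETHER ANYTHING WAS LOST

### A. The model

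The map $x\in\mathbb R^n$ is Gaussian with mean zero and covariance

$$\mathbf C_\theta=\mathbf N+\sum_{a=1}^p\theta_a\mathbf Y_a\mathbf Y_a^\top,\qquad \theta\in\Theta=[1,K]^p .$$

Here $K>1$ is fixed and $\mathbf N$ is any known positive definite matrix. The $n\times\nu_a$ matrices $\mathbf Y_a$ are also arbitrary. For the CMB, their columns are the spherical harmonics of band $a$ at the observed pixels, multiplied by the beam and by a reference amplitude. We put

$$M=\sum_a\nu_a\ge2,\qquad \Lambda=\sum_a\frac1{\nu_a}.$$

Equal bands have $\Lambda=p^2/M$. Single multipoles $\ell\le L$ have $\Lambda\approx\frac12\ln L$.

### B. The notion of loss

One real number can encode a whole map, so we count bits. A *summary* $T$ is any function of $x$, possibly randomized, whose values are finite binary strings. Its *size* is the supremum over $\theta$ of its expected length.

Given a prior $\pi$ on $\Theta$, let $\pi_x$ and $\pi_T$ be the exact posteriors from the map and from the summary. The *loss* of $T$ is

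$$\sup_\pi\,[I(\theta;x)-I(\theta;T)]=\sup_\pi I(\theta;x|T)=\sup_\pi\mathbb E\,\mathrm{KL}(\pi_x\|\pi_T).$$

We write $\mathcal L(B)$ for the infimum of the loss over summaries of size at most $B$. The *overlap* of the two posteriors is $\int\min(\pi_x,\pi_T)$.

### C. The rescaled Fisher matrix

Let $\mathbf Y=(\mathbf Y_1,\dots,\mathbf Y_p)$ and $\mathbf G^\theta=\mathbf Y^\top\mathbf C_\theta^{-1}\mathbf Y$. Since $\mathbf C_\theta\ge\mathbf{YY}^\top$, we have $0\le\mathbf G^\theta\le\mathbf I$.

We write $\mathbf G_{ab}$ for blocks, $\|\cdot\|$ for the Frobenius norm, and $[h]$ for the diagonal matrix equal to $h_a$ on band $a$. The resolvent identity gives

$$\mathbf G^{\theta'}-\mathbf G^{\theta}=\mathbf G^{\theta'}[\theta-\theta']\mathbf G^\theta. \tag{1}$$

The Fisher matrix is $F_{ab}=\frac12\|\mathbf G_{ab}\|^2$ [1]. Our results are stated in terms of

$$f_{ab}(\theta)=\frac{2F_{ab}(\theta)}{\nu_a\nu_b}.$$

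For any block matrix, the inequality $2/(\nu_a\nu_b)\le\nu_a^{-2}+\nu_b^{-2}$ yields

$$\|\mathbf X\|_*^2:=\sum_{a,b}\frac{\|\mathbf X_{ab}\|^2}{\nu_a\nu_b}\le\Lambda\|\mathbf X\|_{\rm op}^2 . \tag{2}$$

In particular $\sum f_{ab}\le\Lambda$.

We say that the bands are *resolved* if $\mathbf F(1,\dots,1)\ge\kappa\,\mathrm{diag}(\nu_a)$ for a constant $\kappa>0$. This means that error bars are within a constant factor of full-sky cosmic variance.

We will repeatedly use the Bakry–Émery theorem [16]. If $\mu$ has density $e^{-\Psi}$ with $\Psi''\ge\alpha\mathbf I$, then

$$\mathrm{Var}_\mu\phi\le\frac1\alpha\mathbb E_\mu|\nabla\phi|^2,\qquad \mathrm{KL}(\mu'\|\mu)\le\frac1{2\alpha}\mathbb E_{\mu'}\Big|\nabla\ln\frac{d\mu'}{d\mu}\Big|^2 . \tag{3}$$

The letters $c,C$ and the symbols $\lesssim,\asymp$ involve positive constants that depend only on the quantities fixed in each theorem.

## III. A LOSSLESS METHOD

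To *round $u$ with step $\delta$* means to record the integer $\lfloor u/\delta+U\rfloor$, where $U$ is a fresh uniform variable on $[0,1]$. The resulting error in $u$ has mean zero and modulus at most $\delta$. An integer $j$ is stored in a prefix code of length $O(\ln(2+|j|))$.

### A. A first pass, with noise added

Let $\mathbf C_1$ and $\mathbf F$ be the covariance and Fisher matrix at $(1,\dots,1)$. The quadratic estimates $y_a=\frac12|\mathbf Y_a^\top\mathbf C_1^{-1}x|^2$ have mean $\mathbf F\theta+b$, where $b$ is the known noise bias. We record

$$m_a=\lfloor y_a+2K\xi_a+U_a\rfloor ,$$

where the $\xi_a$ are independent standard logistic variables. Let $\hat\theta$ be $\mathbf F^{-1}(m-b)$ with each coordinate clipped to $[1,K]$, and put $h=\theta-\hat\theta$.

The idea of perturbing an estimator before conditioning on it comes from [17]. Here it lets us reuse the map at no dimension-dependent cost.

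**Lemma 1.** *Suppose the bands are resolved, and let $\theta\in\Theta$ be the true spectrum.*

*(a) For every $q\ge2$, $\mathbb E|h_a|^q\le C_q\nu_a^{-q/2}$.*

*(b) Given any value of $m$, the vector $g=\mathbf C_\theta^{-1/2}x$ has an even density $e^{-\Psi}$ with $\Psi''\ge\mathbf I/2$.*

*Proof.* (a) Let $v$ be row $a$ of $\mathbf F^{-1}$. Then $\kappa|v|^2\le v^\top\mathbf Fv\le1/(\kappa\nu_a)$.

Since $\mathbf C_\theta\le K\mathbf C_1$, the Gaussian quadratic form $v\cdot y$ has variance at most $K^2v^\top\mathbf Fv$. Its higher central moments are bounded by hypercontractivity. Given $x$, the variables $m_b-y_b$ are independent and centered, with bounded moments. The Marcinkiewicz–Zygmund inequality therefore gives $\mathbb E|v\cdot(m-y)|^q\le C_q|v|^q$. Clipping only reduces the error.

(b) The probability of $m_a$ given $x$ is $e^{-\psi(m_a-y_a)}$, where $e^{-\psi}$ is the density of $2K\xi+U-U'$. This is a convolution of log-concave densities, so $\psi''\ge0$. It also inherits the bound $|\psi'|\le1/(2K)$ from the logistic density.

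Write $y_a=\frac12g^\top\mathbf E_ag$. Then $\mathbf E_a\ge0$ and $\sum\mathbf E_a\le\mathbf C_\theta^{1/2}\mathbf C_1^{-1}\mathbf C_\theta^{1/2}\le K\mathbf I$. Up to a constant, $\Psi=\frac12|g|^2+\sum_a\psi(m_a-y_a)$. Hence $\Psi''\ge\mathbf I-\sum\mathbf E_a/(2K)\ge\mathbf I/2$. ∎

By (3), for symmetric $\mathbf S$,

$$\boldsymbol\Sigma_m:=\mathbb E[gg^\top|m]\le2\mathbf I,\qquad \mathrm{Var}(g^\top\mathbf Sg\,|\,m)\le16\|\mathbf S\|^2 . \tag{4}$$

Suppose that $\|\mathbf S\|_{\rm op}\le1/8$. Tilting by $e^{-tg^\top\mathbf Sg}$ with $0\le t\le1$ leaves an even density with $\Psi''\ge\mathbf I/4$, under which the variance is at most $64\|\mathbf S\|^2$. Integrating twice in $t$ gives

$$\mathbb E[g^\top\mathbf Sg\,|\,m]+\ln\mathbb E[e^{-g^\top\mathbf Sg}\,|\,m]\le32\|\mathbf S\|^2 . \tag{5}$$

### B. A second pass...

We now filter the map with the estimated spectrum, as in iterated quadratic estimation [6]. Put $z=\mathbf Y^\top\mathbf C_{\hat\theta}^{-1}x$ and $\hat{\mathbf G}=\mathbf G^{\hat\theta}$.

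Call a band *low* if $\nu_a\le M^{1/8}$, and let $M_0$ be the number of modes in low bands. Given a threshold $D>0$, the summary consists of:

1. the integers $m_a$;
2. the band powers $|z_a|^2$ and all products of two components of $z$ in low bands, rounded with step $M^{-2}$;
3. for each ordered pair $(a,b)$, not both low, with $f_{ab}(\hat\theta)>D$, the *cross term* $z_a^\top\hat{\mathbf G}_{ab}z_b-\|\hat{\mathbf G}_{ab}\|^2$, rounded with step $\sqrt{D\nu_a\nu_b}$.

The list of pairs is determined by $m$ and costs nothing. The cross terms are the fluctuations of the observed information [14], and the threshold rule is reverse water-filling [18]. Keeping the lowest modes separately was suggested in [1].

**Theorem 1.** *Fix $K$ and $\kappa$. Suppose that the bands are resolved and $\Lambda\le4M^{1/16}$. Then for every $D>0$ this summary has*

$$\text{loss}\lesssim\sup_\theta\sum_{a,b}\min(f_{ab},D)+\Lambda M^{-1/24},$$

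$$\text{size}\lesssim(p+M_0^2)\ln M+\sup_\theta\sum_{f_{ab}>D}\Big(1+\ln\frac{f_{ab}}D\Big).$$

For $D=1$ there are no cross terms and the loss is $O(\Lambda)$. In particular, $p\le\sqrt M$ resolved equal bands can be summarized in $O(p\ln M)$ bits with loss $O(p^2/M)$.

### C. ...loses little...

Let $P_\theta$ denote the law of the map. The conditional law $P_{\hat\theta}(\cdot|T)$ depends only on $T$. The variational formula for mutual information therefore bounds the loss by the supremum over $\theta$ of $\mathbb E_\theta\,d$, where

$$d=\mathrm{KL}\big(P_\theta(\cdot|T)\,\|\,P_{\hat\theta}(\cdot|T)\big).$$

Fix $\theta$ and condition on $m$, so that $\hat\theta$ and $h$ are constants. Then $z=\mathbf Vg$ with $\mathbf V=\mathbf Y^\top\mathbf C_{\hat\theta}^{-1}\mathbf C_\theta^{1/2}$ and $\|\mathbf V\|_{\rm op}^2\le K$. Two uses of the resolvent identity give the exact formula

$$2\ln\frac{dP_\theta}{dP_{\hat\theta}}=z^\top\big([h]-[h]\hat{\mathbf G}[h]+\boldsymbol\Delta\big)z+\text{const},$$

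where, by (1),

$$\boldsymbol\Delta=[h](\hat{\mathbf G}-\mathbf G^\theta)[h]=[h]\hat{\mathbf G}[h]\mathbf G^\theta[h].$$

The part of this expression not covered by the summary is $z^\top\mathbf Sz$. Here $\mathbf S_{ab}=0$ if both bands are low, and otherwise

$$\mathbf S_{ab}=\boldsymbol\Delta_{ab}-h_ah_b\hat{\mathbf G}_{ab}\,1\{f_{ab}(\hat\theta)\le D\}.$$

Thus the log-likelihood ratio is a function of $T$ plus

$$r=\tfrac12\Big(z^\top\mathbf Sz-\sum_j\beta_j\epsilon_j\Big).$$

The $\epsilon_j$ are the rounding errors in items 2 and 3, with steps $\delta_j$. The coefficients $\beta_j$ are bounded for item 2 and equal to $-h_ah_b$ for item 3.

It follows that $d=\mathbb E[r|T]+\ln\mathbb E[e^{-r}|T]$. By Jensen's inequality, $\mathbb E[d|m]\le\mathbb E[r|m]+\ln\mathbb E[e^{-r}|m]$. Given $x$ and $m$, the $\epsilon_j$ are independent and centered. Hoeffding's lemma and (5) now give

$$\mathbb E[d|m]\lesssim\|\mathbf S\|^2+\sum_j\beta_j^2\delta_j^2\qquad\text{if }\|\mathbf S\|_{\rm op}\le\frac1{4K}. \tag{6}$$

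Let $\boldsymbol\Delta'$ be $\boldsymbol\Delta$ without its low–low blocks, and let $h'$ be $h$ without its low coordinates. We have

$$\min(f_{ab}(\hat\theta),D)\le2\min(f_{ab}(\theta),D)+\frac{2\|\hat{\mathbf G}_{ab}-\mathbf G^\theta_{ab}\|^2}{\nu_a\nu_b}.$$

So the right side of (6) is at most

$$4\sum_{a,b}\nu_ah_a^2\,\nu_bh_b^2\,\min(f_{ab}(\theta),D)+6\|\boldsymbol\Delta'\|^2+CM^{-2}.$$

By Lemma 1(a), the first term has expectation $\lesssim\sum\min(f_{ab}(\theta),D)$. For the second, Hölder's inequality for Schatten norms gives

$$\mathbb E\|\boldsymbol\Delta'\|^2\le2\Big(\mathbb E\sum_a\nu_ah_a'^6\Big)^{1/3}\Big(\mathbb E\sum_a\nu_ah_a^6\Big)^{2/3}\lesssim\Lambda M^{-1/24}.$$

The third is smaller than this, because $\Lambda\ge1/M$.

It remains to treat the values of $m$ for which the condition in (6) fails. Clearly $\|\boldsymbol\Delta'\|_{\rm op}\lesssim\|h'\|_\infty$. Consider a matrix with blocks $\chi_{ab}h'_ah_b\hat{\mathbf G}_{ab}$, where $\chi_{ab}\in\{0,1\}$. It maps $v$ to a vector of length at most $\|h'\|_\infty\sum_b|h_b||v_b|$, so its operator norm is at most $\|h'\|_\infty|h|$. The difference $\boldsymbol\Delta'-\mathbf S$ is one such matrix plus the transpose of another. Hence

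$$\|\mathbf S\|_{\rm op}\lesssim\|h'\|_\infty(1+|h|),\qquad \mathbb E\|\mathbf S\|_{\rm op}^q\le C_q\,p^{1/2}M^{-q/16}(1+\Lambda)^{q/2}.$$

Since $\Lambda\le4M^{1/16}$, the choice $q=112$ shows that the condition fails with probability $O(M^{-3})$.

For every $m$, the chain rule gives $\mathbb E[d|m]\le\mathrm{KL}(P_\theta(\cdot|m)\|P_{\hat\theta}(\cdot|m))$. In the variable $\mathbf C_{\hat\theta}^{-1/2}x$, the log-ratio of these two laws is a constant plus a quadratic form of rank at most $M$ and bounded norm. By Lemma 1(b), (3) and (4), the divergence is $O(M)$. The exceptional values of $m$ thus contribute $O(M^{-2})$, which proves the bound on the loss.

### D. ...and is short

The integers in items 1 and 2 have expected modulus $O(M^3)$, so together they cost $O((p+M_0^2)\ln M)$ bits.

Write a cross term as $\zeta_{ab}\|\hat{\mathbf G}_{ab}\|$. Its integer is $\zeta_{ab}\sqrt{f_{ab}/D}+O(1)$, which costs $O(1+\ln(f_{ab}/D)+\zeta_{ab}^2)$ bits. By (4), $\mathrm{Var}(\zeta_{ab}|m)\le16K^2$. Since $\mathbf{VV}^\top=\hat{\mathbf G}+\hat{\mathbf G}[h]\hat{\mathbf G}$, the conditional means satisfy

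$$\sum_{a,b}\mathbb E[\zeta_{ab}|m]^2\le\|\mathbf V\boldsymbol\Sigma_m\mathbf V^\top-\hat{\mathbf G}\|^2\le2K^2\|\boldsymbol\Sigma_m-\mathbf I\|^2+2\sum_a\nu_ah_a^2 .$$

The last sum has expectation $O(p)$.

Gaussians maximize entropy at given covariance. So the divergence of the law of $g$ given $m$ from $N(0,\mathbf I)$ is at least $\frac12\mathrm{tr}(\boldsymbol\Sigma_m-\mathbf I-\ln\boldsymbol\Sigma_m)$. By (4), this is at least $c\|\boldsymbol\Sigma_m-\mathbf I\|^2$. The average of the divergence is $I(x;m)$, which is at most the entropy of $m$, and hence $O(p\ln M)$. This proves Theorem 1. ∎

## IV. NO METHOD CAN AVOID THE CROSS TERMS

Suppose that at every $\theta$ one can delete $Q\ge1$ entries of $f$ and leave a sum of at most $\lambda\Lambda$, where $0<\lambda\le1$. Take $D=\lambda\Lambda/Q$, so that at most $2Q$ entries exceed $D$. Theorem 1 then gives a loss $\lesssim(\lambda+M^{-1/24})\Lambda$, with $O(Q\ln(2/\lambda))$ bits spent on cross terms.

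We now show that when deleting $Q$ entries is not enough, $cQ$ bits are not enough either. The bands need not be resolved.

**Theorem 2.** *Fix $K$ and $0<\lambda\le1$. Take any subset of the bands, and compute $M$, $\Lambda$ and $\nu=\min\nu_a$ from this subset. Assume that*

$$\nu\ge C\ln M>0,\qquad C(\Lambda+\ln M)\le Q\le\Lambda\nu^2 .$$

*Suppose that at some $\theta^0\in\Theta$ the entries $f_{ab}$ within the subset sum to at least $\lambda\Lambda$ whenever at most $Q$ of them are deleted. Then:*

*(a) $\mathcal L(B)\ge c\Lambda$ for all $B\le cQ$.*

*(b) There is a prior under which every summary of size $B$ has mean overlap at most $C(\Lambda^{-1/3}+B/Q)$.*

For equal bands, the ceiling $\Lambda\nu^2$ is the number of modes $M$.

The idea is that the posterior is close to a Gaussian whose precision matrix depends on the map. This matrix takes too many well-separated values to be labeled with $cQ$ bits.

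### A. The observed information is spread out

We freeze the other bands at $\theta^0$ and absorb them into $\mathbf N$. Let $\beta=\frac12\min(K-1,\sqrt\lambda)$. Move each coordinate of $\theta^0$ by at most $\beta$ so that it lies in $[1+\beta,K-\beta]$. By (1) and (2), the hypothesis still holds with $\lambda/4$ in place of $\lambda$.

Change variables so that $\mathbf C_{\theta^0}=\mathbf I$. The matrices $\mathbf A_a=\mathbf Y_a\mathbf Y_a^\top$ then satisfy $\sum\mathbf A_a\le\mathbf I$. Define the positive semidefinite $p\times p$ matrix

$$J_{ab}(x)=\frac{x^\top\mathbf A_a\mathbf A_bx}{\sqrt{\nu_a\nu_b}}.$$

**Lemma 2.** *There is a constant $c_1>0$ such that, for every centered Gaussian $x$ with covariance at least $\mathbf I/2$ and every fixed matrix $\mathbf J_0$,*

$$\Pr\big(\|\mathbf J(x)-\mathbf J_0\|^2\le c_1\Lambda\big)\le2e^{-c_1Q}.$$

The proof is in the Appendix.

### B. The posterior remembers it

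Let $0<\tau\le1$, to be chosen below. Our prior is $\theta=\theta^0+h$ with $h_a=\tau u_a/\sqrt{\nu_a}$. The $u_a$ are independent, with density proportional to $e^{-u^2/2}\chi(u/\beta\sqrt\nu)^2$. Here $\chi$ is a fixed smooth cutoff, equal to 1 on $[-\frac12,\frac12]$ and to 0 outside $(-1,1)$.

Then $\theta\in\Theta$. The covariance of $x$ is $\mathbf I+\mathbf H$, where $\mathbf H=\mathbf Y[h]\mathbf Y^\top$ has operator norm at most $\frac12$. We write $\varepsilon_0$ for any quantity that is $O(Me^{-c\nu})$.

Let $\gamma_x$ be the Gaussian density in $u$ obtained by dropping the cutoff and expanding the log-likelihood to second order at $u=0$. Its precision matrix is

$$\boldsymbol\Omega(x)=\mathbf I+\tau^2\big(\mathbf J(x)-\tfrac12\bar{\mathbf J}\big),\qquad \bar J_{ab}=\frac{\mathrm{tr}\,\mathbf A_a\mathbf A_b}{\sqrt{\nu_a\nu_b}}.$$

Since $\|\mathbf Y\|_{\rm op}\le1$, we have $0\le\bar{\mathbf J}\le\mathbf I$ and $\mathbf J(x)\le\mathrm{diag}(|\mathbf Y_a^\top x|^2/\nu_a)$. So $\boldsymbol\Omega\ge\mathbf I/2$ always.

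Call $x$ *typical* if $|\mathbf Y_a^\top x|^2\le4\nu_a$ for all $a$. This has probability $1-\varepsilon_0$ by the chi-squared tail bound, and it implies $\boldsymbol\Omega\le5\mathbf I$.

We compare $\pi_x$ with $\gamma_x$ by the log-Sobolev inequality, following [19]. Put $\mathbf R=(\mathbf I+\mathbf H)^{-1}$. The derivative with respect to $h_a$ of the Taylor remainder of the log-likelihood is

$$x^\top\mathbf A_a\mathbf H^2\mathbf Rx+\tfrac12|\mathbf Y_a^\top\mathbf{HR}x|^2-\tfrac12\mathrm{tr}\,\mathbf A_a\mathbf H^2\mathbf R .$$

Given $\theta$, each term has second moment $\lesssim\nu_a\,\mathrm{tr}\,\mathbf A_a\mathbf H^4$. This follows from Cauchy–Schwarz, the bound $\mathrm{tr}\,\mathbf A_a\le\nu_a$, and the inequality $\mathbb E|v|^4\le3(\mathbb E|v|^2)^2$ for centered Gaussian vectors.

The gradient of the remainder with respect to $u$ therefore has mean square

$$\lesssim\tau^2\,\mathbb E\,\mathrm{tr}\,\mathbf H^4\le\tau^2\,\mathbb E\sum_a\nu_ah_a^4\lesssim\tau^6\Lambda .$$

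The cutoff adds $\varepsilon_0$, since its logarithmic derivative is nonzero only for $|u_a|>\beta\sqrt\nu/2$, and the factors of $\chi$ in the denominator cancel against the prior. Applying (3) to $\gamma_x$ and averaging over $x$ gives

$$\mathbb E\,\mathrm{KL}(\pi_x\|\gamma_x)\le C\tau^6\Lambda+\varepsilon_0 . \tag{7}$$

Let $\rho(\gamma,\gamma')=\int\sqrt{\gamma\gamma'}$. For two Gaussians, whatever their means, $\rho^2\le\prod_i2\sqrt{\mu_i}/(1+\mu_i)$, where the $\mu_i$ are the eigenvalues of $\boldsymbol\Omega^{-1}\boldsymbol\Omega'$. For typical $x$ and $x'$ these lie in $[\frac1{10},10]$, so

$$\rho(\gamma_x,\gamma_{x'})\le\exp\big(-c\tau^4\|\mathbf J(x)-\mathbf J(x')\|^2\big). \tag{8}$$

### C. A short summary forgets it

Let $T$ have size $B\le cQ$. Let $\mathcal H$ be the event that $x$ is typical and $T$ has length at most $c_1Q/2$. By Markov's inequality,

$$\Pr(\mathcal H^c)\le\varepsilon_0+\frac{2B}{c_1Q}\le\frac12 .$$

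Condition on $\mathcal H$, and let $x$ and $x'$ be independent draws given $T$. There are at most $2e^{c_1Q/2}$ possible strings. For each string and each $x$, the probability that this string occurs and that $\|\mathbf J(x')-\mathbf J(x)\|^2\le c_1\Lambda$ is at most $4e^{-c_1Q}$, by Lemma 2. Summing over strings and using (8), we get

$$\mathbb E\rho(\gamma_x,\gamma_{x'})\le e^{-2\omega}+8e^{-c_1Q/2}\le e^{-\omega},\qquad \omega=c_2\tau^4\Lambda .$$

The last step uses $Q\ge C(\Lambda+\ln M)$ and $1/M\lesssim\omega\lesssim\Lambda$. The latter holds for both choices of $\tau$ below.

Given $T$, the mean of $\rho(\gamma_x,\pi_T)$ is the inner product of the unit vector $\sqrt{\pi_T}$ with the mean of $\sqrt{\gamma_x}$. As in the pairwise bounds of [20], Cauchy–Schwarz gives

$$\mathbb E[\rho(\gamma_x,\pi_T)\,|\,\mathcal H]\le\big(\mathbb E\rho(\gamma_x,\gamma_{x'})\big)^{1/2}\le e^{-\omega/2}. \tag{9}$$

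By Jensen's inequality,

$$\mathrm{KL}(\pi_x\|\pi_T)+\mathrm{KL}(\pi_x\|\gamma_x)\ge-2\ln\rho(\gamma_x,\pi_T)\ge0 .$$

Averaging and using (7) and (9), we find that the loss is at least $\frac12c_2\tau^4\Lambda-C\tau^6\Lambda-\varepsilon_0$. Choose $\tau$ to be a small constant, and then take the constant in $\nu\ge C\ln M$ large. This proves (a).

For (b) we may assume $\Lambda\ge1$ and $B\le cQ$, since the bound is otherwise trivial. Take $\tau^6=1/\Lambda$, so that $\omega=c_2\Lambda^{1/3}$ and the right side of (7) is bounded. Splitting the integral according to whether $\pi_x>e^{\omega/2}\gamma_x$ gives

$$\int\min(\pi_x,\pi_T)\le\frac2\omega\big[\mathrm{KL}(\pi_x\|\gamma_x)+1\big]+e^{\omega/4}\rho(\gamma_x,\pi_T).$$

The mean overlap is thus at most $C/\omega+e^{-\omega/4}+\Pr(\mathcal H^c)$, which proves (b). ∎

## V. A WORKED EXAMPLE: THE CUT SKY

### A. The size of a lossless summary

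Let the sky contain the multipoles $0\le\ell\le L$, each forming its own band. Then $\nu_\ell=2\ell+1$ and $M=(L+1)^2$. The noise is white, with inverse variance proportional to a function $w:S^2\to[0,1]$ that vanishes on the mask. The sphere has total measure 1.

Let $\mathbf W$ be the matrix of multiplication by $w$ in the real spherical harmonics with $\ell\le L$. The $w$-weighted harmonic coefficients of the map are sufficient, so the experiment is equivalent to our model with

$$\mathbf N=\mathbf I,\qquad \mathbf Y=\sqrt s\,\mathbf W^{1/2}.$$

The signal-to-noise ratio of multipole $\ell$ is $s\theta_\ell\in[s,Ks]$. With $\boldsymbol\Gamma=s\mathbf W$, we have $\mathbf G^\theta=(\mathbf I+\boldsymbol\Gamma[\theta])^{-1}\boldsymbol\Gamma$.

Let $W_j$ be the squared norm of the degree-$j$ component of $w$, so that $\sum W_j\le1$. The angular correlation function of $w$ is $\xi(\mu)=\sum_jW_jP_j(\mu)$. For a constant $A>1$ and a number $k\ge1$, consider the conditions

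$$\text{(M1)}\ \ \xi\ge\frac1A,\qquad \text{(M2)}\ \ \sum_j\sqrt j\,W_j\le A\sqrt k,\qquad \text{(M3)}\ \sum_{k\le j\le Ak}W_j\ge\frac1A .$$

The first says that every separation is sampled. Since $\xi\ge2\int w-1$, it holds when a fixed fraction above one half of the sky has full weight. The other two say that the finest appreciable structure in $w$ has angular scale $1/k$.

**Theorem 3.** *Fix $s$, $K$ and $A$. Let $L\ge C$ and $1\le k\le cL$.*

*(a) Under (M1) and (M2), for $B\ge CL\ln L$,*
$$\mathcal L(B)\le C\ln\big(1+\sqrt{Lk/B}\big)+CL^{-1/13}.$$

*(b) Under (M3), for $L\le B\le cLk$,*
$$\mathcal L(B)\ge c\ln\eta,\qquad \eta=\min(Lk/B,\ L/k).$$
*Moreover, for some prior, every summary of size $B$ has mean overlap at most $C(\ln\eta)^{-1/3}$.*

*(c) Under (M1), $\mathcal L(B)\ge cL\ln L$ for $B\le cL\ln L$.*

*Consequently, under all three conditions, for each sufficiently small fixed $\epsilon>0$ and all large $L$, the least size with loss at most $\epsilon$ is*
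$$B_\epsilon\asymp L\,(k+\ln L),$$
*where the constants may also depend on $\epsilon$.*

We will use the standard mode-coupling formula [21]:

$$\Xi_{\ell\ell'}:=\frac{\|\mathbf W_{\ell\ell'}\|^2}{\nu_\ell\nu_{\ell'}}=\sum_jW_j\,\Xi_{\ell\ell'j},\qquad \Xi_{\ell\ell'j}=\frac12\int_{-1}^1P_\ell P_{\ell'}P_j\,d\mu .$$

These coefficients satisfy $\sum_{\ell'\ge0}\nu_{\ell'}\Xi_{\ell\ell'j}=1$. They vanish unless $\ell,\ell',j$ obey the triangle inequalities and have an even sum $2g$. In that case Adams' formula reads

$$\Xi_{\ell\ell'j}=\frac{a_{g-\ell}\,a_{g-\ell'}\,a_{g-j}}{(2g+1)\,a_g},\qquad a_i=4^{-i}\binom{2i}{i}. \tag{10}$$

### B. Why $L(k+\ln L)$ bits are enough

The bands are resolved. Indeed, $\mathbf C_1\le(1+s)\mathbf I$, so by (M1)

$$v^\top\mathbf Fv\gtrsim\mathrm{tr}\,\mathbf W[v]\mathbf W[v]=\frac12\int_{-1}^1\xi\,\Big(\sum_\ell v_\ell\nu_\ell P_\ell\Big)^2d\mu\ge\frac1A\sum_\ell\nu_\ell v_\ell^2 .$$

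Also $\Lambda\le4M^{1/16}$, $M_0^2\lesssim L$ and $\Lambda M^{-1/24}\lesssim L^{-1/13}$. So Theorem 1 applies, and it remains to count entries.

Fix $\theta$. For each power of two $R\le L+1$, let *class $R$* consist of the pairs with $R\le\min(\ell,\ell')+1<2R$. Since $\sum_{\ell'}\|\mathbf G_{\ell\ell'}\|^2\le\nu_\ell$, the entries $f_{\ell\ell'}$ in one class sum to at most 8.

We claim that for every $J>0$ one can delete at most $2RJ$ pairs from the class and leave a sum $\lesssim\sqrt{k/J}$. This is trivial for $J<1$, so we may take $J$ to be a power of two.

First let $J\le R$. Cut $[0,2R)$ into intervals of length $J$, and let all higher multipoles form one more interval. Let $\boldsymbol\Gamma_0\ge0$ be the block-diagonal part of $\boldsymbol\Gamma$ for this partition. The matrix $\mathbf G_0=(\mathbf I+\boldsymbol\Gamma_0[\theta])^{-1}\boldsymbol\Gamma_0$ is block diagonal too, and

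$$\mathbf G^\theta-\mathbf G_0=(\mathbf I+\boldsymbol\Gamma[\theta])^{-1}(\boldsymbol\Gamma-\boldsymbol\Gamma_0)(\mathbf I+[\theta]\boldsymbol\Gamma_0)^{-1}.$$

Both inverses have operator norm at most $\sqrt K$, as one sees by conjugating with $[\theta]^{1/2}$.

If a pair is separated by a cut and $\Xi_{\ell\ell'j}\ne0$, its smaller member lies within $j$ below a cut. There are at most $2R\min(1,j/J)$ such multipoles, each with $\nu_\ell\le4R$. By the sum rule and (M2),

$$\|\mathbf G^\theta-\mathbf G_0\|^2\lesssim R^2\sum_jW_j\min(1,j/J)\lesssim R^2\sqrt{k/J}. \tag{11}$$

Delete the unseparated pairs of the class, of which there are at most $2RJ$. Dividing (11) by $\nu_\ell\nu_{\ell'}\ge R^2$ proves the claim in this case.

For $J\ge2R$, delete the pairs whose larger member is below $J$. The others are separated by the cut at $2R$ and have $\nu_\ell\nu_{\ell'}\ge RJ$. By (11) with intervals of length $R$, their sum is $\lesssim\sqrt{kR}/J\le\sqrt{k/J}$. This proves the claim.

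Optimizing over $J$ shows that a class contributes $\lesssim\min\{1,(Rku)^{1/3}\}$ to $\sum\min(f_{\ell\ell'},u)$. Summing over classes, we get for every $u>0$

$$\sum\min(f_{\ell\ell'},u)\lesssim\ln\big(1+(Lku)^{1/3}\big),\qquad \#\{f_{\ell\ell'}>u\}\lesssim(Lk)^{1/3}u^{-2/3}.$$

Add the second bound over $u=D,eD,e^2D,\dots$. This shows that the size in Theorem 1 is $\lesssim L\ln L+(Lk)^{1/3}D^{-2/3}$. The choice $D=C\sqrt{Lk}\,B^{-3/2}$ proves (a).

### C. Why they are needed

Let $Ak\le\ell_0\le L/2$. We apply Theorem 2 to the bands $\ell_0\le\ell\le L$, for which $\Lambda\asymp\ln(L/\ell_0)$. Sums over pairs, and the inner product $\langle\cdot,\cdot\rangle_*$ associated with (2), are now restricted to these bands. Put $\delta=1/(\ell_0k)$.

Let $k\le j\le Ak$. Each $\ell$ has at least $j/2$ partners $\ell'$ in the range with $|\ell-\ell'|\le j$ and $\ell+\ell'+j$ even. The sequence $a_i$ decreases and $a_j\ge1/(2\sqrt j)$. So (10) gives $\Xi_{\ell\ell'j}\ge1/(20\ell j)$ for these partners, and this lower bound is at most $\delta$. By $\sum W_j\le1$ and (M3),

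$$\sum_{\ell,\ell'}\min(\Xi_{\ell\ell'},\delta)\ge\sum_jW_j\sum_{\ell,\ell'}\min(\Xi_{\ell\ell'j},\delta)\ge c\Lambda . \tag{12}$$

Thus $\mathbf W$ has many small blocks that matter. To transfer this to $\mathbf G$, define

$$\mathbf U_{\ell\ell'}=\min\big(1,\sqrt{\delta/\Xi_{\ell\ell'}}\big)\mathbf W_{\ell\ell'},\qquad \phi(t)=\Lambda^{-1}\big\langle\mathbf U,(\mathbf I+t\mathbf W)^{-1}\mathbf W\big\rangle_* .$$

Each pair contributes at most $\delta$ to $\|\mathbf U\|_*^2$, and $\|\mathbf U\|_*^2\le\Lambda$. By (2), $\phi$ is analytic and bounded by 2 on $\mathrm{Re}\,t>-\frac12$. By (12), $\phi(0)\ge c$.

By Montel's theorem, the functions with these properties form a compact family. None of them vanishes identically on $[s,Ks]$. Hence $|\phi(t)|\ge c'$ for some $t\in[s,Ks]$, where $c'>0$ depends only on $s$, $K$ and $A$.

At the flat spectrum $\theta^0_\ell=t/s$, this says that $|\langle\mathbf U,\mathbf G^{\theta^0}\rangle_*|\ge sc'\Lambda$. Put

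$$\lambda=\min\{1,(sc'/2)^2\},\qquad Q=\lambda\Lambda\ell_0k\le\Lambda\nu^2 .$$

Any $Q$ pairs contribute at most $\sqrt{Q\delta\Lambda}\le sc'\Lambda/2$ to the inner product. By Cauchy–Schwarz, the entries $f_{\ell\ell'}(\theta^0)$ of the remaining pairs sum to at least $\lambda\Lambda$. This is the main hypothesis of Theorem 2.

Now take $\ell_0=\lceil L/\sqrt\eta\,\rceil$. The assumptions of (b) make $\eta$ larger than any prescribed constant, and they give $\eta\le\sqrt L$. Hence $Ak\le\ell_0\le L/2$, $\ell_0\ge L^{3/4}$, $\Lambda\asymp\ln\eta$ and $B/Q\lesssim\eta^{-1/2}$. The remaining hypotheses of Theorem 2 hold for large $L$, and (b) follows.

For (c), use the uniform prior on $\Theta$. Lemma 1(a) and the Gaussian bound on entropy give

$$I(\theta;x)\ge I(\theta;\hat\theta)\ge\sum_\ell\tfrac12\ln(c\nu_\ell)\gtrsim L\ln L .$$

On the other hand, $I(\theta;T)$ is at most the entropy of $T$, which is $O(B+1)$. This proves Theorem 3. ∎

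### D. Which masks qualify

Half the mean square difference of $w$ at separation $\vartheta$ is

$$S(\vartheta)=\sum_jW_j[1-P_j(\cos\vartheta)].$$

Bernstein's bound $|P_j(\cos\vartheta)|^2\le2/(\pi j\sin\vartheta)$ gives $\sum_{j\ge J}W_j\lesssim S(1/J)$. So (M2) holds whenever $S(\vartheta)\lesssim k\vartheta$.

*A Galaxy cut.* A fixed mask with piecewise smooth boundary has $S(\vartheta)\lesssim\vartheta$. If it removes less than half the sky, part (a) applies with $k=1$. Then $O(L\ln L)$ bits give a loss tending to zero.

*Point-source holes.* Remove discs of small radius $\vartheta_0$, with centers at least $6\vartheta_0$ apart, that cover a fixed small fraction of the sky. Then $S(\vartheta)\lesssim\vartheta/\vartheta_0$, while $S(3\vartheta_0)$ equals the masked fraction. Since $1-P_j(\cos\vartheta)\le j(j+1)\vartheta^2/4$, a fixed amount of power lies at $j\ge c/\vartheta_0$. Together with the tail bound, this gives all three conditions with $k\asymp1/\vartheta_0$.

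### E. Red spectra

Real experiments have a much higher signal-to-noise ratio at low $\ell$. The need for $cLk$ bits survives this.

Replace $s$ by numbers $s_\ell\le A(L/(\ell+1))^A$, with $s_\ell\ge1/A$ for $\ell\ge\ell_0=\lfloor L/2\rfloor$. Then $\boldsymbol\Gamma=[s]^{1/2}\mathbf W[s]^{1/2}\le[s]$. Keep $\mathbf U$ as above and put $\phi(t)=\langle\mathbf U,(\mathbf I+t\boldsymbol\Gamma)^{-1}\boldsymbol\Gamma\rangle_*$.

The restriction of $\boldsymbol\Gamma^{1/2}$ to the top octave is bounded. Hence $\phi$ is bounded on $\mathrm{Re}\,t>0$, and for real $t>0$

$$|\phi(t)-\phi(0)|^2\lesssim L^{-2}\sum_{\ell=0}^L\nu_\ell\min(1,ts_\ell)^2 .$$

The right side tends to zero with $t$, uniformly in $L$. Since $\phi(0)\ge c$ by (12), we have $\phi(t_0)\ge c/2$ at some fixed $t_0>0$. The compactness argument now gives $|\phi(t)|\ge c'$ for some $t\in[1,K]$. Taking $\theta^0_\ell=t$ and continuing as before, we conclude that (M3) implies $\mathcal L(cLk)\ge c$ for $k\le cL$ and large $L$.

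## VI. WHAT THIS MEANS FOR THE PIPELINE

### A. When band powers suffice

In the setting of Section V.A, assume only (M1). Group the multipoles into bands of equal width $\Delta\ell$, with one unknown amplitude per band. The bands are resolved by the same calculation, and $\Lambda\lesssim(\ln L)/\Delta\ell^2$.

Theorem 1 with no cross terms then gives a loss $O((\ln L)/\Delta\ell^2)$, however intricate the mask. For such models, the compression proposed in [1] is lossless in our sense once $\Delta\ell\gg\sqrt{\ln L}$, provided that it is run twice as in Section III.

### B. When nothing short suffices

If every multipole is free, the number of parameters is exactly $\sqrt M$, and the mask decides.

For $k=L^\gamma$ with $0<\gamma<1$, Theorem 3(b) applies to any list of $O(L)$ numbers stored with $O(\ln L)$ digits each. This includes quadratic, pseudo-$C_\ell$, maximum-likelihood and neural estimates. Each such list loses at least $c\ln L$ nats. For some prior, its posterior is asymptotically disjoint from the true one.

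A better likelihood formula cannot repair this. The proof in Section IV.C applies to any distribution computed from $T$, and not only to $\pi_T$.

For $k\propto L$, a lossless summary needs of order $M$ bits. On the uniformly observed full sky, of order $\sqrt M\ln M$ bits suffice.

### C. How large the effect is

In the setting of Theorem 3, the map contains of order $L\ln L$ nats about the spectrum under the uniform prior. The summary without cross terms misses only $O(\ln L)$ of them. Our negative results therefore concern the joint posterior of all the multipoles. They do not say that individual error bars grow noticeably, and they do not contradict the Cramér–Rao calculation of [1].

## VII. CONCLUSIONS

For Gaussian maps with band powers known to within a fixed factor, we have related the size of a lossless summary to the Fisher matrix.

- For resolved equal bands with $p^2\ll M$, two numbers per parameter preserve the whole posterior, for any geometry and any prior.
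- Under the hypotheses of Theorems 1 and 2, the further cost is set by the number of significant Fisher matrix entries. Quadratic cross terms achieve it, and no method avoids it.
- On a cut sky satisfying (M1)–(M3), at bounded signal-to-noise ratio, the cost is of order $L(k+\ln L)$ bits.

Our constants are not optimized, and we make no claim about computing time. It remains open to find the sharp constants, to count the significant entries from above for red spectra, and to treat polarization.

## APPENDIX: PROOF OF LEMMA 2

Put $D=\Lambda/Q\ge\nu^{-2}$, and let $\mathcal E$ be the set of pairs with $f_{ab}\le D$. Fewer than $Q$ pairs are excluded, so $\sum_{\mathcal E}f_{ab}\ge\lambda\Lambda/4$. For $e=(a,b)\in\mathcal E$, let

$$\mathbf X_e=\frac{\mathbf A_a\mathbf A_b+\mathbf A_b\mathbf A_a}{2\sqrt{\nu_a\nu_b}},\qquad V=\sum_{e\in\mathcal E}\|\mathbf X_e\|^2 .$$

Thus $J_e(x)=x^\top\mathbf X_ex$.

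### A. Three matrix inequalities

*(i) $V\ge\lambda^3\Lambda/128$.* Since $\mathrm{tr}(\mathbf A_a\mathbf A_b)^2\ge0$, we have $\|\mathbf X_{ab}\|^2\ge\mathrm{tr}\,\mathbf A_a^2\mathbf A_b^2/(2\nu_a\nu_b)$. Let $\boldsymbol\Pi_a$ project on the range of $\mathbf A_a$. Expanding in the eigenvectors of both matrices and applying Hölder's inequality gives

$$f_{ab}=\frac{\mathrm{tr}\,\mathbf A_a\mathbf A_b}{\nu_a\nu_b}\le\left[\frac{\mathrm{tr}\,\mathbf A_a^2\mathbf A_b^2}{\nu_a\nu_b}\cdot\frac{\mathrm{tr}\,\boldsymbol\Pi_a\mathbf A_b}{\nu_a^2}\cdot\frac{\mathrm{tr}\,\mathbf A_a\boldsymbol\Pi_b}{\nu_b^2}\right]^{1/3}.$$

The last two factors each sum to at most $\Lambda$. Hölder's inequality over $\mathcal E$ then gives $\lambda\Lambda/4\le(2V)^{1/3}\Lambda^{2/3}$.

*(ii) The Gram matrix $(\mathrm{tr}\,\mathbf X_e\mathbf X_{e'})$ is at most $D\mathbf I$.* The sum $\sum v_e\mathbf X_e$ is the symmetric part of $\mathbf Y\tilde{\mathbf G}\mathbf Y^\top$, where $\tilde{\mathbf G}$ has blocks $v_{ab}\mathbf G_{ab}/\sqrt{\nu_a\nu_b}$ on $\mathcal E$ and zero elsewhere. Its squared norm is at most $\sum v_e^2f_e\le D|v|^2$.

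*(iii) $\sum\mathbf X_e^2\le D\mathbf I$.* Since $\sum\mathbf A_a^2\le\mathbf I$,

$$\sum_e|\mathbf X_ev|^2\le\nu^{-2}\sum_{a,b}|\mathbf A_a\mathbf A_bv|^2\le\nu^{-2}|v|^2 .$$

### B. From quadratic to bilinear

We use the classical symmetrization of quadratic forms [22]. Write $x=x_0+g/\sqrt2$, with $g$ standard Gaussian and independent of $x_0$. Condition on $x_0$, and let $x'$ be a second draw.

Then $x+x'=2x_0+u$ and $x-x'=v$, where $u$ and $v$ are independent standard Gaussian vectors. Moreover

$$J_e(x)-J_e(x')=(2x_0+u)^\top\mathbf X_ev .$$

Let $\mathbf Z(u)$ be the matrix with rows $(\mathbf X_eu)^\top$. If $\mathbf J(x)$ and $\mathbf J(x')$ are both close to $\mathbf J_0$, they are close to each other, so

$$\Pr\big(\|\mathbf J(x)-\mathbf J_0\|^2\le\tfrac V{256}\,\big|\,x_0\big)^2\le\Pr\big(|\mathbf Z(2x_0+u)v|^2\le\tfrac V{64}\big)\le\Pr\big(|\mathbf Z(u)v|^2\le\tfrac V{64}\big). \tag{13}$$

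The last step is Anderson's inequality at fixed $v$: shifting a centered Gaussian cannot increase the probability of a symmetric convex set.

### C. The bilinear form has high rank

Let $\sigma_1\ge\sigma_2\ge\dots$ be the singular values of $\mathbf Z(u)$. Then $\mathbb E\sum\sigma_i^2=V$. By Wick's formula, (ii) and (iii),

$$\mathbb E\sum_i\sigma_i^4\le\sum_{e,e'}\Big[(\mathrm{tr}\,\mathbf X_e\mathbf X_{e'})^2+2\|\mathbf X_e\mathbf X_{e'}\|^2\Big]\le3DV .$$

By (i), $V/D\gtrsim Q$, which is large. Put $r=\lfloor V/(12D)\rfloor$ and $\Phi^2=\sum_{i>r}\sigma_i^2$. Cauchy–Schwarz gives $\mathbb E\Phi^2\ge V-\sqrt{3rDV}\ge V/2$.

The function $\Phi(u)$ is the distance from $\mathbf Z(u)$ to the matrices of rank at most $r$. By (iii) it is $\sqrt D$-Lipschitz. Hence $\mathrm{Var}\,\Phi\le D\le V/4$ and $\mathbb E\Phi\ge\sqrt V/2$. Gaussian concentration gives

$$\Pr(\Phi^2\le V/16)\le e^{-V/(32D)}.$$

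For every $t>0$ we have

$$\prod_i(1+2t\sigma_i^2)\ge(1+2t\Phi^2/r)^r .$$

If $\sigma_r^2\ge\Phi^2/r$, the first $r$ factors suffice. Otherwise every $\sigma_i^2$ with $i>r$ is at most $\Phi^2/r$, and the bound follows from concavity of the logarithm applied to these factors.

Take $t=64r/V$. For any $u$ with $\Phi^2\ge V/16$, Markov's inequality in $v$ gives

$$\Pr\big(|\mathbf Z(u)v|^2\le V/64\,\big|\,u\big)\le e^r\prod_i(1+2t\sigma_i^2)^{-1/2}\le(e/3)^r .$$

The right side of (13) is therefore at most $e^{-V/(32D)}+(e/3)^r\le2e^{-cQ}$. Taking square roots, averaging over $x_0$ and using (i) proves the lemma. ∎
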